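# THE NUMBER OF EVALUATIONS NEEDED FOR GLOBAL MINIMIZATION WHEN THE LAGRANGIAN IS STRONGLY CONVEX AT AN UNKNOWN MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Nonconvex problems with $m$ equality and inequality constraints on a compact convex set are considered. The Lagrangian is assumed to be $\mu$-strongly convex, with condition number $\kappa$, at a Kuhn-Tucker multiplier that is known only to within a distance $R$. Put $\rho=RK/\mu$, where $K$ is a Lipschitz constant of the constraint Jacobian. Suppose that these constants are given, $m$ is fixed, $\kappa$ and $\rho$ exceed an absolute constant, and the dimension is unrestricted. It is shown that the worst-case number of function and gradient evaluations needed to locate the global minimum to relative accuracy $\varepsilon\le 1/256$ is $\sqrt\kappa\,\rho^{m/2}$, up to a factor $\rho^{o(1)}\log^2(\kappa\rho/\varepsilon)$. The upper bound is attained by a deterministic algorithm, and the lower bound holds for all randomized algorithms.

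TABLE OF CONTENTS

1. Introduction
2. The class of problems
3. Discussion of local tests
4. Discussion of global convergence
5. Test problems that are hard for every algorithm
6. Conclusions
7. References
8. Appendix

## 1. INTRODUCTION

The subject of this paper is the problem

$$\text{minimize } f(x),\quad x\in X,$$
$$g_i(x)=0\quad i=1,\dots,p,\qquad\qquad g_i(x)\le 0\quad i=p+1,\dots,m,$$

where $X\subset\mathbb R^n$ is compact and convex. The Lagrangian is written $L(x,u)=f(x)+u^Tg(x)$.

The multiplier methods of Hestenes (1969) and Powell (1969) rest on one fact. After a penalty term has been added to $f$, there is a multiplier $\bar u$ for which $L(\cdot,\bar u)$ is strongly convex in a region around the solution and has its minimum there. If $\bar u$ were known, one convex minimization would solve the problem. All further work is the price of not knowing $\bar u$.

Fletcher (1973) found in experiments that this price is usually small, since the first minimization dominates. Glad (1975) tried to reduce it further by changing $u$ at every iteration, and compared methods by the number of evaluations of $(f,f_x,g,g_x)$. He obtained fast convergence close to the solution, see also Tapia (1977). From distant starting points his theory gives Kuhn-Tucker points, without an evaluation count. Here the worst-case price is determined, in the same unit of cost, on any region $X$ where $L(\cdot,\bar u)$ is strongly convex.

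Two special cases have been treated before.

For convex programs, Zhang and Lan (2022) showed that the constrained problem costs essentially the same as the minimization of $L(\cdot,\bar u)$. For small $m$, Xu (2022) obtained a similar result by cutting planes in the multiplier space. In these works $L(\cdot,u)$ is convex for every admissible $u$.

For nonconvex quadratic $f$ and $g$, strong convexity of $L(\cdot,\bar u)$ gives linear convergence to the global minimum. See Carmon and Duchi (2018) and Wang, Lu and Kılınç-Karzan (2023) for one constraint. Wang and Kılınç-Karzan (2022) treat several constraints, after an initial stage in which $\bar u$ is approximated. In the quadratic case an eigenvalue computation tells whether $L(\cdot,u)$ is convex.

For general functions there is no such check, and a local minimum of $L(\cdot,u)$ may give false information about the dual function. Complexity bounds for nonconvex multiplier methods, such as those of Xie and Wright (2021), concern stationary points. Fatkhullin, He, Lan and Wolf (2025) obtain global solutions under a different hypothesis, namely convexity after a change of variables.

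With $\kappa$ and $\rho$ as in the abstract, the obvious approach is to minimize $L(\cdot,u)$ for every $u$ in a grid of spacing proportional to $\mu/K$. This takes about $\sqrt\kappa\,\rho^m$ evaluations. Under assumptions (i)-(iii) of section 2, the right exponent turns out to be $m/2$.

* For $\rho\ge3$, a deterministic algorithm finds the global minimum with
$$\sqrt\kappa\;\rho^{m/2}\,e^{C\sqrt{\log\rho}}\,\log^2(\kappa\rho/\varepsilon)$$
evaluations, where $C$ depends only on $m$ (Theorem 1).
* For large $\kappa$, $\rho$ and $n$, every randomized algorithm needs $\sqrt\kappa\,(c_1\rho)^{m/2}$ evaluations, where $c_1>0$ is an absolute constant. If $\kappa\ge5\rho$ and $\rho/\sqrt m$ is large, the bound holds with $\rho/\sqrt m$ in place of $\rho$ even for known convex quadratic constraints (Theorem 2).

Only evaluations are counted. The other computations of the algorithm are heavy, and it is not proposed for practical use.

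Section 2 introduces a convex set which records what the evaluations say about $\bar u$. Section 3 gives a test for a small part of this set, and section 4 combines the tests into a global method. The lower bounds are proved in section 5.

## 2. THE CLASS OF PROBLEMS

### 2.1 Assumptions.

The functions $f$ and $g$ are continuously differentiable near $X$, the diameter of $X$ is at most $D$, and $m\ge1$. Norms are Euclidean. An estimate $u^{(0)}$ with $u_i^{(0)}\ge0$ for $i>p$ is given. The assumptions are as follows.

(i) There are a feasible $\bar x\in X$ and a vector $\bar u$ with $\|\bar u-u^{(0)}\|\le R$ such that
$$L_x(\bar x,\bar u)=0,\qquad \bar u_i\ge0,\quad \bar u_ig_i(\bar x)=0\quad (i>p).$$

(ii) On $X$, the function $L(\cdot,\bar u)$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient.

(iii) On $X$, the Jacobian $g_x$ is $K$-Lipschitz in the operator norm.

Put
$$\kappa=\ell/\mu,\qquad \rho=RK/\mu,\qquad \bar f=f(\bar x).$$
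Thus $\rho$ compares the uncertainty $R$ in the multiplier with the distance $\mu/K$ over which convexity is sure to persist. For feasible $x\in X$,
$$f(x)\ge L(x,\bar u)\ge\bar f+\mu\|x-\bar x\|^2/2,$$
so $\bar x$ is the unique global minimum. There may be other local minima. No constraint qualification is assumed.

For equality constraints, $f$ may be replaced by $f+c\,g^Tg/2$. Then (ii) is a condition on the augmented Lagrangian. Under the usual second order sufficiency conditions it holds for large $c$ on some ball around $\bar x$.

An algorithm knows $X,p,u^{(0)},\mu,\ell,K,R$. One *evaluation* returns $(f,f_x,g,g_x)$ at a chosen point of $X$. The task is to find a point within $\varepsilon D$ of $\bar x$, where $0<\varepsilon<1$.

### 2.2 Multipliers that agree with the evaluations.

Up to the end of section 4, the problem is scaled so that $\mu=D=1$. It is assumed that $\rho\ge3$, which can be arranged by increasing $K$. The letter $C$ denotes constants that depend only on $m$.

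Evaluate at some $x^{(0)}\in X$ and put
$$U=\{u:\ \|u-u^{(0)}\|\le R,\ \ u_i\ge0\ (i>p),\ \ \|L_x(x^{(0)},u)\|\le2\kappa\},\qquad \Gamma=3(\kappa+\rho).$$
The set $U$ is compact and convex and contains $\bar u$. It has interior points, because $\bar u$ satisfies the last inequality strictly. For every $u\in U$ one has $L(\bar x,u)\le\bar f$. Moreover $\Gamma$ bounds the norm of $L_x(\cdot,u)$, its Lipschitz constant, and the oscillation of $L(\cdot,u)$ on $X$.

For a differentiable function $h$ write
$$V_h(x,y)=h(x)-h(y)-\nabla h(y)^T(x-y).$$
Call $u$ *near* if $\|u-\bar u\|\le R/(2\rho)$. In that case $(u-\bar u)^Tg$ has a $\frac12$-Lipschitz gradient, so
$$\tfrac14\|x-y\|^2\le V_{L(\cdot,u)}(x,y)\le\kappa\|x-y\|^2 \tag{1}$$
for all $x,y\in X$.

The algorithm keeps a number $z_{\rm low}$ and the set $\Omega$ of all $(u,z)\in U\times\mathbb R$ such that

* $z_{\rm low}\le z\le L(x,u)$ for every point $x$ evaluated so far, and
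* (1) holds for every pair of points evaluated so far.

These conditions are linear in $(u,z)$. Hence $\Omega$ is a compact convex subset of $\mathbb R^d$, where $d=m+1$, and it shrinks as evaluations are made. The coordinate $z$ is called the height.

## 3. DISCUSSION OF LOCAL TESTS

### 3.1 Minimization for a fixed multiplier.

The accelerated gradient method of Nesterov (2004) needs convexity only along the points it visits. This idea is taken from Carmon, Duchi, Hinder and Sidford (2017). The form used here is proved in the appendix.

**Lemma 1.** Let $u\in U$, $\|a\|\le\Gamma$ and $0<\sigma<1$. There is a routine which makes $O(\sqrt\kappa\log(\Gamma/\sigma))$ evaluations and returns an evaluated point $y$ with the following property. If (1) holds for this $u$ at all pairs of points evaluated by the routine, then
$$(\nabla_xL(y,u)+a)^T(y-x)\le\sigma\qquad\text{for all }x\in X. \tag{2}$$

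### 3.2 A test for a whole simplex.

Minimizations at the vertices of a simplex of multipliers do not directly give a lower bound on $L(\cdot,u)$ inside it, since the vertex functions may be nonconvex away from the evaluated points. The following test gives such a bound for all near multipliers in a smaller simplex at once.

Put
$$J=m+2,\qquad k=\lceil\sqrt{\log\rho}\,\rceil,\qquad \eta=\frac{(4\rho)^{-2/k}}{8k},\qquad\theta=\eta/J .$$
Let $S\subset U\times\mathbb R$ be a simplex with vertices $(u_i,z_i)$, $i=1,\dots,J$. Its *core* is the copy of $S$ shrunk about the barycentre by the factor $\theta/(1+\theta)$. Define
$$h_i=L(\cdot,u_i)-z_i,\qquad h=\frac1J\sum_ih_i .$$

**Algorithm TEST**

0) Put $a_0=0$. Compute $y_0$ by Lemma 1, with $u$ equal to the mean of the $u_i$ and $a=a_0$.

1) For $j=0,\dots,k-1$ and for every sequence $(i_1,\dots,i_{j+1})$ of vertex indices, put
$$a_{j+1}=a_j+\theta\big(\nabla h_{i_{j+1}}(y_j)-\nabla h_{i_{j+1}}(y_{j-1})\big).$$
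Here $a_j,y_j,y_{j-1}$ belong to the initial parts of the sequence, and the last gradient is omitted when $j=0$. Compute $y_{j+1}$ by Lemma 1, with the same $u$ and $a=a_{j+1}$.

The test makes at most $2J^k$ minimizations. The recursion has the form of the gradient estimator of Nguyen, Liu, Scheinberg and Takáč (2017). Here all its branches are followed, so the sampling probabilities can be chosen afterwards, in the proof.

**Lemma 2.** Suppose that all vertices of $S$ belong to $\Omega$ after the test. Then every point $(u,z)$ of the core with $u$ near satisfies
$$z\le\bar f+74\rho^2\sigma .$$

**Proof.** At evaluated points all $h_i$ and all $V_{h_i}$ are nonnegative. At such points, therefore,
$$0\le h_i\le Jh,\qquad 0\le V_{h_i}\le JV_h,\qquad V_h(x,y)\ge\tfrac14\|x-y\|^2. \tag{3}$$
The barycentre belongs to $\Omega$, so every $y_j$ satisfies (2). The identity
$$\nabla h_i(y)^T(x-x')=h_i(x)-h_i(x')-V_{h_i}(x,y)+V_{h_i}(x',y) \tag{4}$$
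will be used several times. Put $H=h(y_0)\ge0$.

*The points of one branch stay together.* Fix $(i_1,\dots,i_k)$ and define
$$M_{rs}=(a_s-a_r)^T(y_r-y_s)+2\sigma,\qquad M=\max_{0\le r,s\le k}M_{rs}.$$
Adding (2) at $y_r$ and at $y_s$ gives
$$V_h(y_r,y_s)+V_h(y_s,y_r)\le M_{rs}. \tag{5}$$
Also $h(y_r)-H\le\nabla h(y_r)^T(y_r-y_0)\le M_{r0}$. By (3) and (4),
$$|(a_{j+1}-a_j)^T(y_r-y_s)|\le\begin{cases}\eta(H+2M),&j=0,\\ 2\eta M,&j\ge1.\end{cases}$$
Summation gives $M\le\eta H+2k\eta M+2\sigma$. Since $k\eta\le1/8$,
$$M\le2\eta H+4\sigma. \tag{6}$$

*The steps decrease geometrically.* Put $b_j=V_h(y_j,y_{j-1})+V_h(y_{j-1},y_j)$. For $j\ge1$ and $i=i_{j+1}$, the three point identity is used as in Cohen, Sidford and Tian (2021):
$$\begin{aligned}-(\nabla h_i(y_j)-\nabla h_i(y_{j-1}))^T(y_{j+1}-y_j)&=V_{h_i}(y_{j+1},y_j)+V_{h_i}(y_j,y_{j-1})-V_{h_i}(y_{j+1},y_{j-1})\\&\le J(b_{j+1}+b_j).\end{aligned}$$
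By (5), $b_{j+1}\le\eta(b_{j+1}+b_j)+2\sigma$, and hence $b_{j+1}\le2\eta b_j+4\sigma$. Since $b_1\le M$, it follows that
$$\tfrac12\|y_k-y_{k-1}\|^2\le b_k\le(2\eta)^kH+8\sigma\le\frac H{16\rho^2}+8\sigma. \tag{7}$$

*Averaging over the branches.* Let $(u,z)$ be in the core, with $u$ near, and put $\psi=L(\cdot,u)-z$. There are weights $\lambda_i\ge0$ with sum one such that
$$(1+\theta)\psi=h+\theta\chi,\qquad\chi=\sum_i\lambda_ih_i .$$
Choose $i_1,\dots,i_k$ independently with the probabilities $\lambda_i$. The index $i_{j+1}$ is independent of $y_j$ and $y_{j-1}$, so the expected increments of $a_j$ telescope. Consequently
$$\xi=\theta\nabla\chi(y_{k-1})-a_k$$
has mean zero. With $\gamma=\chi-h$, a direct calculation gives
$$\nabla\psi(y_k)+\theta\nabla\psi(y_{k-1})=(\nabla h(y_k)+a_k)+\xi+e,$$
$$e=\frac\theta{1+\theta}\big(\nabla\gamma(y_k)-\nabla\gamma(y_{k-1})\big).$$
Up to a constant, $\gamma=w^Tg$ with $\|w\|\le2R$. Therefore $\|e\|\le2\rho\|y_k-y_{k-1}\|$.

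Because $u$ is near, (1) holds for $\psi$ on all of $X$. Apply it to the pairs $(\bar x,y_k)$ and $(\bar x,y_{k-1})$, with weights $1$ and $\theta$. This gives
$$\begin{aligned}(1+\theta)\psi(\bar x)\ge{}&h(y_k)+\theta\chi(y_k)-\theta V_\psi(y_k,y_{k-1})\\&+(\nabla h(y_k)+a_k+\xi+e)^T(\bar x-y_k)+\tfrac14\|\bar x-y_k\|^2 .\end{aligned}$$
The terms are estimated as follows.

* By (2) and (3), $h(y_k)\ge H-\sigma$ and $(\nabla h(y_k)+a_k)^T(\bar x-y_k)\ge-\sigma$.
* Since $\psi$ is a convex combination of the $h_i$, one has $\theta V_\psi(y_k,y_{k-1})\le\eta M$.
* Completing the square, $e^T(\bar x-y_k)+\frac14\|\bar x-y_k\|^2\ge-\|e\|^2\ge-8\rho^2b_k$.
* Since $y_0$ is not random, $\xi^T(\bar x-y_k)$ has the same mean as $\xi^T(y_0-y_k)$. By (3), (4) and $a_k^T(y_0-y_k)\le M$, the latter is at least $-\theta\chi(y_k)-\eta M-M$.

Take expectations and insert (6) and (7). Since $\eta\le1/8$,
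$$(1+\theta)\psi(\bar x)\ge H-2\sigma-2(2\eta H+4\sigma)-\tfrac12H-64\rho^2\sigma\ge-74\rho^2\sigma .$$
The result follows from $\psi(\bar x)\le\bar f-z$. ∎

## 4. DISCUSSION OF GLOBAL CONVERGENCE

The exponent $m/2$ comes from the number of simplices needed to cover the part of $\Omega$ that is not too close to the boundary. Coverings of this kind are known in the approximation of convex bodies, see Arya, da Fonseca and Mount (2017). A short proof is included.

It uses the universal barrier of Nesterov and Nemirovskii (1994, chapter 2). On the interior of any convex body $\Omega\subset\mathbb R^d$ there is a smooth function $\Psi$ with positive definite Hessian and the following properties, where $\|w\|_q^2=w^T\Psi''(q)w$.

(a) If $r=\|w\|_q<1$, then $q+w$ is interior to $\Omega$ and
$$(1-r)^2\Psi''(q)\le\Psi''(q+w)\le(1-r)^{-2}\Psi''(q).$$

(b) $\nabla\Psi(q)^T(q'-q)\le C$ for all $q'\in\Omega$.

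**Lemma 3.** Let $E$ be an ellipsoid centred at the origin, and let the convex body $\Omega$ lie in a translate of $dE$. There is a family of at most $C\rho^{m/2}\theta^{-d}$ simplices in $\Omega$ with the following property. Every point $\omega$ with $\omega+E/(8\rho)\subset\Omega$ lies in the core of a simplex of the family whose vertices $\omega+w$ all satisfy $\omega\pm2w\in\Omega$.

**Proof.** Choose coordinates in which $dE$ is the unit ball. The depth of a point is its distance to the boundary of $\Omega$. The points to be covered are those of depth at least $1/(8d\rho)$. Take a maximal disjoint family of ellipsoids
$$E_q=\{q+w:\|w\|_q\le1/8\}$$
centred at such points.

Consider the centres with depth in $[\delta,2\delta)$. Depth is concave and nonnegative on $\Omega$, so by (a) the points of their ellipsoids have depth in $[\delta/2,3\delta]$. The total volume of these ellipsoids is therefore at most $C\delta$. Their images under $\nabla\Psi$ are disjoint, and by (b) they lie in a ball of radius $C/\delta$. By (a),
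$$\operatorname{vol}E_q\cdot\operatorname{vol}\nabla\Psi(E_q)\ge1/C .$$
The Cauchy-Schwarz inequality now bounds the number of these centres by $C(\delta\cdot\delta^{-d})^{1/2}=C\delta^{-m/2}$. Summation over dyadic $\delta$ gives at most $C\rho^{m/2}$ centres in all.

If $\omega$ is to be covered, then $E_\omega$ meets some $E_q$ of the family. Two applications of (a) give $\|\omega-q\|_q\le\frac18+\frac8{49}<\frac12$. With $Q=\{w:\|w\|_q\le\frac12\}$, it follows that
$$\omega\in q+Q,\qquad q+2Q\subset\Omega .$$

Choose a simplex $S_0$ with barycentre zero and $Q/(4d)\subset S_0\subset Q/4$. The set $q+Q$ is covered by the cores of $C\theta^{-d}$ translates $q'+S_0$ with $q'\in q+Q$. These translates lie in $\Omega$. If $\omega\in q+Q$ is in the core of one of them, its vertices are $\omega+w$ with $w\in Q/2$. Hence $\omega\pm2w\in q+2Q\subset\Omega$. ∎

The global algorithm is a cutting plane method in $\mathbb R^d$. Its parameters are
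$$\Delta=\frac{\varepsilon^2}{4\Gamma},\qquad\sigma=\frac\Delta{300\rho^2},\qquad T=\lfloor2\cdot4^d\,d\log(8d\rho)\rfloor+1 .$$

**Algorithm GLOBAL**

0) Evaluate at $x^{(0)}$. Put $z_{\rm low}=\max_{u\in U}L(x^{(0)},u)-\Gamma$. Call the resulting set $\Omega_0$.

1) If $\operatorname{vol}\Omega<(\Delta/(4\Gamma))^d\operatorname{vol}\Omega_0$, go to 4). Otherwise find a point $\omega_0$ and a centred ellipsoid $E$ with $\omega_0+E\subset\Omega\subset\omega_0+dE$. These exist by John's theorem.

2) Perform up to $T$ rounds. In each round, construct the simplices of Lemma 3 for the present $\Omega$ and apply TEST to all of them. If $\omega_0+E/2\not\subset\Omega$ at the end of a round, go to 1).

3) Raise $z_{\rm low}$ to the height of $\omega_0$ and go to 1).

4) Over all evaluated points $x$ and all $y\in X$, minimize
$$P(x,y)=\max_{u\in U}\{L(x,u)+L_x(x,u)(y-x)\}+\tfrac\Gamma2\|y-x\|^2 .$$
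Return the minimizing $y$.

**Theorem 1.** Let (i)-(iii) hold, with $\rho\ge3$ and $0<\varepsilon<1$. Then algorithm GLOBAL returns a point within $\varepsilon D$ of the global minimum $\bar x$. It makes at most
$$\sqrt\kappa\;\rho^{m/2}\,e^{C\sqrt{\log\rho}}\,\log^2(\kappa\rho/\varepsilon)$$
evaluations, where $C$ depends only on $m$.

**Proof.** *The number of evaluations.* Between two visits to 1), the set $\Omega$ loses the interior of a translate of $E/4$. In step 3) this is clear. In step 2) it follows by separating a point of $\omega_0+E/2$ from the new set. The volume is thus multiplied by at most $1-(4d)^{-d}$, and step 1) is visited at most $C\log(\kappa\rho/\varepsilon)$ times.

Each visit leads to at most $C\log\rho$ rounds. A round contains at most $C\rho^{m/2}\theta^{-d}$ tests, and a test at most $2J^k$ minimizations. A minimization takes $O(\sqrt\kappa\log(\kappa\rho/\varepsilon))$ evaluations. The choice of $k$ gives $\theta^{-d}J^k\log\rho\le e^{C\sqrt{\log\rho}}$, and the stated bound follows.

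*Some evaluated point is good.* Suppose, to obtain a contradiction, that
$$L(x,\bar u)\ge\bar f+\Delta\quad\text{for every point $x$ that is ever evaluated.} \tag{8}$$
It will first be shown that $z_{\rm low}\le\bar f$ throughout. This is true initially, because $L(x^{(0)},u)-\Gamma\le L(\bar x,u)\le\bar f$ for $u\in U$. As long as it is true, $\bar\omega=(\bar u,\bar f+\Delta)$ belongs to $\Omega$. It suffices to show that step 3) is not reached when the height of $\omega_0$ is at least $\bar f$.

Assume that it is reached, so that $\omega_0+E/2\subset\Omega$ during all $T$ rounds. Put
$$\omega=\Big(1-\frac1{4\rho}\Big)\bar\omega+\frac1{4\rho}\,\omega_0,\qquad Z=\{w:\ \omega\pm w\in\Omega\}.$$
The set $Z$ is closed, convex and symmetric, and during these rounds
$$E/(8\rho)\subset Z\subset dE. \tag{9}$$
The multiplier of $\omega$ is near. Its height exceeds $\bar f+\Delta/4$, and hence $\bar f+74\rho^2\sigma$.

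In each round $\omega$ lies in the core of a tested simplex, as in Lemma 3. By Lemma 2, a vertex of that simplex leaves $\Omega$. Thus there is a vector $w$ with $2w\in Z$ before the round and $w\notin Z$ after it.

Take a linear function $\lambda$ with $\lambda(w)=1$ and $\lambda<1$ on the new set $Z$. In terms of the old set $Z$, the region
$$\tfrac32w+\{v\in Z/4:\ \lambda(v)\ge0\}$$
is contained in the old set and misses the new one. Every round therefore multiplies $\operatorname{vol}Z$ by at most $1-4^{-d}/2$. After $T$ rounds this contradicts (9). Hence $z_{\rm low}\le\bar f$ throughout.

Now put $t=\Delta/(4\Gamma)$. For $(u,z)\in\Omega_0$ one has $z\ge\bar f-\Gamma$, and $L(x,u)-z\ge-\Gamma$ on $X$. Consider
$$(u',z')=(1-t)(\bar u,\bar f+\Delta/2)+t(u,z).$$
The multiplier $u'$ is near. Since $(1-t)\Delta/2\ge t\Gamma$, it follows from (8) that $\bar f\le z'\le L(x,u')$ at every evaluated $x$. So $\Omega$ always contains a translate of $t\Omega_0$, and step 4) is never reached. This contradicts the first part of the proof.

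*The returned point is good.* Since (8) is false, some evaluated $x$ satisfies $\|x-\bar x\|^2\le2\Delta$. For this point
$$P(x,\bar x)\le\max_{u\in U}L(\bar x,u)+\Gamma\|x-\bar x\|^2\le\bar f+2\Gamma\Delta .$$
On the other hand, for all $x',y\in X$,
$$P(x',y)\ge L(y,\bar u)\ge\bar f+\tfrac12\|y-\bar x\|^2 .$$
The returned point therefore satisfies $\|y-\bar x\|^2\le4\Gamma\Delta=\varepsilon^2$. ∎

## 5. TEST PROBLEMS THAT ARE HARD FOR EVERY ALGORITHM

The solution will be hidden at one of about $\rho^{m/2}$ places, in the manner of Nemirovskii and Yudin (1983). To reach any one of them, a linear system with condition number of order $\kappa$ must be solved. The next lemma shows that the work cannot be shared between these systems. Its proof is in the appendix.

Let $W$ be a symmetric $n\times n$ matrix with independent centred Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. For $\alpha\ge1$, define $\tau\in(0,1)$ by $\alpha=\tau/(1-\tau^2)$. Let $b_1,\dots,b_N$ be the first coordinate vectors, and put
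$$A=I+\alpha^2W^2,\qquad a_j=b_j/\sqrt{1-\tau^2}.$$
In this section $n$ is the size of $W$; the problems have more than $n$ variables.

**Lemma 4.** Fix $\alpha$, $N$ and $T\ge1$. Let a deterministic procedure choose $z_1,\dots,z_T$ one after another, learning $Az_r$ after the choice of $z_r$. With probability tending to one as $n\to\infty$, uniformly over such procedures,
$$\|W\|\le3,\qquad a_j^TA^{-1}a_j\le2\quad(j=1,\dots,N), \tag{10}$$
and at most $7T/\alpha$ of the vectors $A^{-1}a_j$ lie within distance $1/4$ of some $z_r$.

**Theorem 2.** There are absolute constants $c_0,c_1>0$ such that the following holds for all $m\ge1$ and $0\le p\le m$, with $X$ a ball of diameter $D$ in a space of sufficiently high dimension.

(a) Let $\kappa,\rho\ge c_0$. For every randomized algorithm which makes at most
$$\sqrt\kappa\,(c_1\rho)^{m/2}$$
evaluations, there is a problem satisfying (i)-(iii) on which the error exceeds $D/256$ with probability at least $1/2$. The functions can be taken infinitely differentiable, with $g_x(\bar x)$ of full rank.

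(b) Let $\rho\ge c_0\sqrt m$ and $\kappa\ge5\rho$. There are convex quadratic functions $g_1,\dots,g_m$, which may be disclosed in advance, with the following property. For every randomized algorithm which makes at most
$$\sqrt\kappa\,(c_1\rho/\sqrt m)^{m/2}$$
evaluations, there is an $f$ such that (i)-(iii) hold and the error exceeds $D/256$ with probability at least $1/2$.

**Proof.** *The basic function.* Let $\beta$ be a smooth radial function with values in $[0,1]$, equal to one near the origin and zero outside the open unit ball. Let $s$ be a bounded smooth function on $\mathbb R$ which is the identity on $[-1,1]$. They can be chosen so that an absolute constant $c_2\ge1$ bounds $s$ and the first two derivatives of $\beta$ and $s$, in every dimension. Put
$$\nu=\frac1{8c_2^2},\qquad r=\frac\nu4,\qquad\alpha=\frac{\sqrt\kappa}{16}.$$

A number $R\ge64$ is chosen below. Let $t_1,\dots,t_N$ be a maximal set of points in $\{t\in\mathbb R^m:t\ge0,\ \|t\|\le R\}$ with mutual distances at least $2$. Comparison of volumes gives $N\ge(R/4)^m$. It also shows that a ball of radius $R/64$ contains at most $(R/32)^m\le N/8$ of the points. Take $u^{(0)}=0$, and let $X$ be the ball of radius $2R$ about the origin. Then $D/256=R/64$.

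For $x=(t,z)\in\mathbb R^m\times\mathbb R^n$ define
$$f_0(x)=\tfrac12\|t\|^2+\tfrac12z^TAz-\nu\sum_{j=1}^N\beta(t-t_j)\,s(a_j^Tz).$$
Assume (10). At each point at most one term of the sum contributes. Its second derivative in a direction $(t',z')$ is at most
$$2c_2^2\big(\|t'\|^2+(a_j^Tz')^2\big)\le4c_2^2\big(\|t'\|^2+z'^TAz'\big)$$
in absolute value. Hence the eigenvalues of the Hessian of $f_0$ lie in $[\frac12,15\alpha^2]$. Differentiation shows that $f_0(x)-t_j^Tt$ has its minimum at
$$x_j=(t_j,\ \nu A^{-1}a_j),$$
since $\nu a_j^TA^{-1}a_j\le1$. Also $\|x_j\|\le R+1$.

*The reference run.* Fix the random choices of the algorithm. Run it on the functions $f_0$ and $g=-t$ for at most $T=\lfloor\alpha N/56\rfloor$ evaluations. Each evaluation can be computed from one product with $A$.

Apply Lemma 4 to the vectors $z/\nu$. With probability $1-o(1)$, at most $N/8$ of the points $x_j$ are within distance $r$ of an evaluated point. At most $N/8$ of the $t_j$ are within $D/256$ of the $t$-part of the answer.

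Choose $j$ uniformly and independently. With probability at least $3/4-o(1)$, condition (10) holds and neither of these two things happens to $j$. In that case $j$ is called *missed*.

*Part (a).* Define
$$f(x)=f_0(x)-\|t_j\|^2\beta\Big(\frac{x-x_j}r\Big),\qquad g(x)=-t+t_j\,\beta\Big(\frac{x-x_j}r\Big).$$
Then $L(x,t_j)=f_0(x)-t_j^Tt$, $g(x_j)=0$ and $g_x(x_j)=(-I,\ 0)$. Since $t_j\ge0$, assumptions (i)-(iii) hold for every $p$, with
$$\bar x=x_j,\qquad\bar u=t_j,\qquad\mu=\tfrac12,\qquad\ell=\kappa/2,\qquad K=c_2R/r^2 .$$
Choose $R$ so that $2c_2R^2/r^2=\rho$. For suitable $c_0$ and $c_1$ one has $R\ge64$, $\alpha\ge1$ and $T\ge\sqrt\kappa\,(c_1\rho)^{m/2}$.

If $j$ is missed, the run on this problem coincides with the reference run, and its error exceeds $D/256$. Averaging over $W$, $j$ and the random choices of the algorithm proves (a).

*Part (b).* Add variables $w_1,\dots,w_m\in\mathbb R^n$, and now write $x_j=(t_j,\nu A^{-1}a_j,0)$. With $t^i$ denoting the components of $t$, put
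$$g_i(x)=-t^i+\tfrac K2\|w_i\|^2,\qquad f_1=f_0+\tfrac12\sum_i\|w_i\|^2,\qquad K=\frac{64\sqrt m\,R}{r^2}.$$
Choose $R$ so that $4RK=\rho$. For suitable constants, $R\ge64$, $\alpha\ge1$ and $T\ge\sqrt\kappa\,(c_1\rho/\sqrt m)^{m/2}$. The reference run is now made with $f_1$ and $g$, and the estimates for it are unchanged.

The function $L_1=f_1+t_j^Tg$ is $\frac12$-strongly convex and has its minimum at $x_j$. Its gradient has Lipschitz constant $\ell_0=\max(15\alpha^2,1+RK)$.

Choose $\bar w_1,\dots,\bar w_m$ with independent uniformly distributed directions and with $K\|\bar w_i\|^2/2=t_j^i$. Put $v=(0,0,\bar w)$ and $\bar x=x_j+v$. Then $g(\bar x)=0$ and $\|v\|^2\le r^2/32$. In the variable $y=x-x_j$, define
$$\psi_0(y)=L_1(x_j+y)-L_1(x_j)-\tfrac18\|y\|^2,$$
$$\psi_1(y)=-\tfrac12\|v\|^2-\tfrac14v^T(y-v)+2\ell_0\|y-v\|^2 .$$
Let $\psi$ be the largest convex function below both. Its conjugate is the maximum of two $1/(4\ell_0)$-strongly convex functions, so $\nabla\psi$ is $4\ell_0$-Lipschitz. If a tangent plane of one of $\psi_0,\psi_1$ lies below the other, then $\psi$ has the same value and gradient at the point of tangency. Define $f$ by
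$$f(x)+t_j^Tg(x)=\psi(y)+\tfrac18\|y\|^2+L_1(x_j).$$

The tangent plane of $\psi_1$ at $v$ satisfies
$$-\tfrac14\|v\|^2-\tfrac14v^Ty\le\tfrac18\|y\|^2\le\psi_0(y).$$
Thus $\nabla\psi(v)=-v/4$ and $L_x(\bar x,t_j)=0$. Assumptions (i)-(iii) hold with $\bar u=t_j$, $\mu=\frac14$ and $\ell=\kappa/4$, because
$$16\ell_0+1\le\max(241\alpha^2,\ 17+4\rho)\le\kappa .$$

It remains to compare with the reference run. The tangent plane of $\psi_0$ at $y$ has the form $y'\mapsto e^Ty'-\delta$, where
$$e=\nabla\psi_0(y),\qquad\delta=V_{\psi_0}(0,y)\ge\max\big(\|y\|^2/8,\ \|e\|^2/(2\ell_0)\big).$$
The maximum of this plane minus $\psi_1$ is
$$-\delta+e^Tv+\tfrac12\|v\|^2+\frac{\|e+v/4\|^2}{8\ell_0}\le-\tfrac12\delta+e^Tv+\|v\|^2 .$$
This is nonpositive if $\|y\|\ge r$ and $e^Tv\le r^2/32$.

At the points of the reference run, the vectors $e$ are bounded by $\ell_0D$ and are independent of the directions of the $\bar w_i$. The condition on $e^Tv$ therefore holds at all these points with probability $1-o(1)$. If in addition $j$ is missed, then $f$ and $f_1$ have the same values and gradients at all these points. The two runs then coincide, and (b) follows by averaging as before. ∎

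**Corollary.** Fix $m$ and $\varepsilon\le1/256$, and let $\rho=\kappa\to\infty$. With the dimension unrestricted, the optimal worst-case number of evaluations under (i)-(iii) is $\kappa^{(m+1)/2+o(1)}$, for deterministic as well as randomized algorithms.

## 6. CONCLUSIONS

When $\bar u$ is known, about $\sqrt\kappa$ evaluations suffice, apart from a logarithm. For fixed $m$ and in high dimension, sections 4 and 5 show that not knowing it multiplies the worst-case cost by $\rho^{m/2+o(1)}$, apart from logarithms. Each constraint thus costs a factor of about $\sqrt\rho$, where a search over a grid pays $\rho$.

Strong convexity at one multiplier is therefore enough for global minimization with a number of evaluations independent of $n$. It is not enough for a number polynomial in $m$, even when the constraints are known convex quadratics. The results for convex programs cannot be extended to this class.

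Algorithm GLOBAL completes every minimization with a fixed multiplier. In the worst case, no scheme that changes $u$ more often can save more than a factor $e^{C\sqrt{\log\rho}}\log^2(\kappa\rho/\varepsilon)$. This factor is the gap left between the two theorems. The dependence of $C$ on $m$ has not been optimized.

## 7. REFERENCES

Anderson, G.W., Guionnet, A. and Zeitouni, O. (2010)
An Introduction to Random Matrices. Cambridge University Press.

Arya, S., da Fonseca, G.D. and Mount, D.M. (2017)
On the Combinatorial Complexity of Approximating Polytopes. Discrete Comput. Geom., vol. 58.

Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020)
The Gradient Complexity of Linear Regression. Proc. COLT. arXiv:1911.02212.

Carmon, Y. and Duchi, J.C. (2018)
Analysis of Krylov Subspace Solutions of Regularized Nonconvex Quadratic Problems. Proc. NeurIPS.

Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. (2017)
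"Convex Until Proven Guilty": Dimension-Free Acceleration of Gradient Descent on Non-Convex Functions. Proc. ICML.

Cohen, M.B., Sidford, A. and Tian, K. (2021)
Relative Lipschitzness in Extragradient Methods and a Direct Recipe for Acceleration. Proc. ITCS.

Fatkhullin, I., He, N., Lan, G. and Wolf, F. (2025)
Global Solutions to Non-Convex Functional Constrained Problems with Hidden Convexity. arXiv:2511.10626.

Fletcher, R. (1973)
An Ideal Penalty Function for Constrained Optimization. Harwell Report C.S.S.2.

Glad, T. (1975)
Algorithms for Nonlinear Minimization with Equality and Inequality Constraints Based on Lagrange Multipliers. Report 7503, Department of Automatic Control, Lund Institute of Technology.

Hestenes, M.R. (1969)
Multiplier and Gradient Methods. J. Opt. Theory Appl., vol. 4.

Nemirovskii, A.S. and Yudin, D.B. (1983)
Problem Complexity and Method Efficiency in Optimization. Wiley.

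Nesterov, Yu. (2004)
Introductory Lectures on Convex Optimization. Kluwer.

Nesterov, Yu. and Nemirovskii, A. (1994)
Interior-Point Polynomial Algorithms in Convex Programming. SIAM.

Nguyen, L.M., Liu, J., Scheinberg, K. and Takáč, M. (2017)
SARAH: A Novel Method for Machine Learning Problems Using Stochastic Recursive Gradient. Proc. ICML.

Powell, M.J.D. (1969)
A Method for Nonlinear Constraints in Minimization Problems. In Fletcher, R., ed.: Optimization, Academic Press.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018)
Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law. Proc. STOC.

Tapia, R.A. (1977)
Diagonalized Multiplier Methods and Quasi-Newton Methods for Constrained Optimization. J. Opt. Theory Appl., vol. 22.

Wang, A.L. and Kılınç-Karzan, F. (2022)
Accelerated First-Order Methods for a Class of Semidefinite Programs. arXiv:2206.00224.

Wang, A.L., Lu, Y. and Kılınç-Karzan, F. (2023)
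Implicit Regularity and Linear Convergence Rates for the Generalized Trust-Region Subproblem. SIAM J. Optim., vol. 33.

Xie, Y. and Wright, S.J. (2021)
Complexity of Proximal Augmented Lagrangian for Nonconvex Optimization with Nonlinear Equality Constraints. J. Sci. Comput., vol. 86. arXiv:1908.00131.

Xu, Y. (2022)
First-Order Methods for Problems with O(1) Functional Constraints Can Have Almost the Same Convergence Rate as for Unconstrained Problems. SIAM J. Optim., vol. 32.

Zhang, Z. and Lan, G. (2022)
Solving Convex Smooth Function Constrained Optimization Is Almost As Easy As Unconstrained Optimization. arXiv:2210.05807.

## 8. APPENDIX

**Proof of Lemma 1.**

Put $h(x)=L(x,u)+a^Tx$ and $\beta=1/(2\sqrt\kappa)$. Start from $y=v=x^{(0)}$ and repeat
$$w=\frac{y+\beta v}{1+\beta},\qquad\tilde v=(1-\beta)v+\beta w,$$
$$v^+=\operatorname{proj}_X\big(\tilde v-2\beta\nabla h(w)\big),\qquad y^+=(1-\beta)y+\beta v^+ .$$
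Evaluations are made at all points $w$ and $y$.

Let $l$ be the linearization of $h$ at $w$. Since $y^+-w=\beta(v^+-\tilde v)$, inequality (1) gives
$$h(y^+)\le(1-\beta)h(y)+\beta l(v^+)+\tfrac14\|v^+-\tilde v\|^2 .$$
The point $v^+$ minimizes $\beta l+\frac14\|\cdot-\tilde v\|^2$ on $X$. Hence, for any point $x$ evaluated at any time by the routine,
$$\begin{aligned}\beta l(v^+)+\tfrac14\|v^+-\tilde v\|^2+\tfrac14\|x-v^+\|^2&\le\beta l(x)+\tfrac14\|x-\tilde v\|^2\\&\le\beta h(x)+\tfrac{1-\beta}4\|x-v\|^2 .\end{aligned}$$
The last step uses convexity of the squared norm and (1) for the pair $(x,w)$. Thus $\Phi=h(y)-h(x)+\frac14\|x-v\|^2$ satisfies $\Phi^+\le(1-\beta)\Phi$. Initially $\Phi\le3\Gamma$. After $\lceil2\sqrt\kappa\log(12\kappa\Gamma/\sigma^2)\rceil$ iterations,
$$h(y)-h(x)\le\sigma^2/(4\kappa).$$

Let $G$ be the maximum of $\nabla h(y)^T(y-x')$ over $x'\in X$, and let $x'$ attain it. Make a last evaluation at $x=y+t(x'-y)$, where $t=\sigma/(2\kappa)$. By (1), $h(x)\le h(y)-tG+\kappa t^2$. Therefore $tG\le\kappa t^2+\sigma^2/(4\kappa)$, which means that $G\le\sigma$. ∎

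**Proof of Lemma 4.**

The conditioning argument below is standard, see Simchowitz, El Alaoui and Recht (2018) and Braverman, Hazan, Simchowitz and Woodworth (2020). The symbol $o(1)$ denotes quantities that tend to zero in probability, uniformly over the procedures.

It is known that $\|W\|\to2$ and that the eigenvalue distribution tends to the semicircle law on $[-2,2]$, in probability (Anderson, Guionnet and Zeitouni (2010)). Let $\phi$ be bounded and continuous, and let $y,y'$ be bounded vectors independent of $W$. By orthogonal invariance, $y^T\phi(W)y'$ then equals $y^Ty'$ times the semicircle mean of $\phi$, up to $o(1)$.

Put $q=\tau\sqrt{-1}$. On $[-2,2]$,
$$(1+q^2-q\lambda)^{-1}=\sum_{r\ge0}q^rU_r(\lambda/2), \tag{11}$$
where the Chebyshev polynomials $U_r(\lambda/2)$ are orthonormal for the semicircle law. The function on the left is bounded on the real line. Its mean is $1$, and the mean square of its real part is $1/(1-\tau^4)$.

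Define $x_j=(1+q^2-qW)^{-1}b_j$. Then $A^{-1}a_j=\sqrt{1-\tau^2}\,\operatorname{Re}x_j$, so
$$a_j^TA^{-1}a_j\to1,\qquad\|A^{-1}a_j\|^2\to\frac1{1+\tau^2}>\frac12 . \tag{12}$$
This proves (10).

A product with $A$ is obtained from two products with $W$. After orthogonalization, the procedure may be assumed to learn $Wv_1,\dots,Wv_k$, where $k=2T$ and the $v_r$ are adaptively chosen orthonormal vectors whose span contains $z_1,\dots,z_T$. Let $P_r$ be the projection on the orthogonal complement of $v_1,\dots,v_r$.

Orthogonal invariance and induction give the following. Conditionally on the earlier products, the quantities $v_r^TWv_r$, $P_rWv_r$ and $P_rWP_r$ are independent. The first has law $N(0,2/n)$, and the second has law $N(0,P_r/n)$. The third is a Gaussian symmetric matrix on the range of $P_r$, with the same entry variances as $W$.

Let $V$ have the columns $v_r$, and let $Y$ have the columns $P_rWv_r$. Put $B=V^TY$ and $P=P_k$. The matrix $B$ is strictly lower triangular. The columns of $Y$, together with $b_1,\dots,b_N$, are orthonormal up to $o(1)$. Hence
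$$V^TWV=B+B^T+o(1),\qquad PWV=PY,$$
$$Y^TPY=I-B^TB+o(1),\qquad Y^TPb_j=-B^TV^Tb_j+o(1),$$
and
$$\sum_jV^Tb_jb_j^TV\le I-BB^T+o(1). \tag{13}$$

Eliminate $Px_j$ from the equation for $x_j$. By (11), the inverse of $1+q^2-qPWP$ acts as the identity, up to $o(1)$, in bilinear forms between $Pb_j$ and the columns of $PY$. The result is
$$\big[(1+q^2)I-q(B+B^T)-q^2(I-B^TB)\big]V^Tx_j=(I-qB^T)V^Tb_j+o(1).$$
The matrix in brackets equals $(I-qB^T)(I-qB)$. Both factors have bounded inverses, since $B$ is nilpotent and $\|B\|\le1+o(1)$. With $G=(I-qB)^{-1}$, it follows that
$$V^Tx_j=GV^Tb_j+o(1).$$
Now use (13), $|q|<1$ and $qGB=G-I$:
$$\begin{aligned}\sum_j\|V^Tx_j\|^2&\le\operatorname{tr}\big[GG^*-(G-I)(G-I)^*\big]+o(1)\\&=\operatorname{tr}(G+G^*-I)+o(1)=k+o(1).\end{aligned}$$
The last equality holds because $G$ is triangular with unit diagonal. Since $1-\tau^2\le1/\alpha$, with probability tending to one
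$$\sum_j\|V^TA^{-1}a_j\|^2\le3T/\alpha .$$
By (12), every $A^{-1}a_j$ within distance $1/4$ of the span of the $v_r$ contributes at least $\frac12-\frac1{16}=\frac7{16}$ to this sum. There are therefore at most $7T/\alpha$ such vectors. ∎
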